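# OPTIMAL RATES FOR THE METHOD OF MOMENTS IN POISSON, NEGATIVE BINOMIAL AND RELATED MIXTURES

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent observations from a mixture of power series distributions whose coefficients agree, up to geometric factors, with those of the Poisson or the geometric family. Following an idea of Tucker, we estimate the mixing distribution by solving the moment equations until a Hankel determinant fails to be positive. An exact error identity shows that no further regularization is needed when the loss is measured on a fixed compact subinterval of the parameter range.

At every mixing distribution, the risk is at most a constant times the local minimax risk for $n^\gamma$ observations, where $\gamma>0$ is fixed. The Wasserstein rate is minimax over all mixing distributions and, in the Poisson case, simultaneously over those with bounded support or with Weibull tails lighter than exponential. Kernel smoothing gives the corresponding minimax rates for the mixing density at a point. For finite mixtures with atoms away from the boundary, the optimal local rates hold in probability, without knowledge of the number of components.

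*Key words and phrases.* Gauss quadrature, Hankel determinant, method of moments, mixing density, mixture of power series distributions, rate of convergence.

## 1 Introduction

Let $\psi(0),\psi(1),\dots$ be known positive numbers. Let $R$ be the radius of convergence of $\sum_j\psi(j)x^j$, and let $\phi(x)$ be the reciprocal of this sum. We observe independent $X_1,\dots,X_n$ with

$$(1)\qquad p_j=P(X_i=j)=\int x^j\phi(x)\psi(j)\,dG(x),\qquad j=0,1,2,\dots,$$

where $G$ is an unknown probability distribution on $[0,R)$. Throughout we assume that, for some $B\ge1$, one of the following two conditions holds for all $j$:

$$\text{(P)}\quad B^{-j-1}\le j!\,\psi(j)\le B^{j+1},\qquad\qquad \text{(F)}\quad B^{-j-1}\le\psi(j)\le B^{j+1}.$$

The radius $R$ is infinite under (P) and finite under (F).

EXAMPLE 1 (Poisson mixture). Here $\psi(j)=1/j!$, and (P) holds.

EXAMPLE 2 (Negative binomial mixture). Here $\psi(j)=\binom{j+\nu-1}{j}$ and $R=1$, and (F) holds.

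EXAMPLE 3 (Logarithmic series mixture). Here $\psi(j)=1/(j+1)$ and $R=1$, and (F) holds.

The numbers $p_j/\psi(j)$ are the moments of $\phi\,dG$. Tucker (1963) used this fact to construct a consistent moment estimator of a Poisson mixing distribution, and Simar (1976) studied maximum likelihood. Loh (1992) pointed out that no rate was known for either. He proposed a kernel estimator of the mixing density, with mean squared error $O(1/\log n)$ when the density is Lipschitz and the support has a known bound. He also remarked that a normal tail could replace this bound, but that the rate would suffer and the assumption would be hard to verify.

Optimal density rates were later found by Zhang (1995) and Loh and Zhang (1996) under (F), and by Hengartner (1997) and Roueff and Rydén (2005) for Poisson mixtures on a bounded interval. Maximum likelihood is now well studied: see Miao et al. (2024), Han, Miao and Shen (2023), Lim and Han (2024), Zhang and Volgushev (2026) and the preprint [9]. Polyanskiy and Wu (2020) showed that it regularizes itself, in the sense of selecting few atoms.

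For Tucker's approach we know of no rate. The difficulty is that empirical moments cease to be a moment sequence at a random order, and the last moments used may be mostly noise. Lindsay (1989) and Mao and Lindsay (2007) developed the use of the associated Hankel matrices. Wu and Yang (2020) obtained optimal rates for normal mixtures by choosing the order in advance and projecting the empirical moments onto the moment space.

We show that in model (1) it suffices to stop where the equations become unsolvable. The resulting estimator has no tuning constant and uses no information about the support. Its main properties are as follows.

- Its error on any completely monotone function is given by an exact identity, whatever the stopping order turns out to be (Theorem 1).
- At every $G$, and for a wide class of losses, it matches the local minimax risk for $n^\gamma$ observations (Theorems 2 and 6).
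- It attains the minimax rate for $n$ observations over several tail classes at once. So does the density estimator obtained by smoothing it (Theorems 3 and 7).
- It attains the local rates of Heinrich and Kahn (2018) for finite mixtures of every order. In particular it is root-$n$ consistent at each finite mixture on $(0,R)$ (Theorem 4).
- For a positive density on a bounded interval, its number of atoms has an explicit first order asymptotic formula. Under (F) this requires $\psi(j)^{1/j}$ to converge (Theorem 5).

All losses refer to a fixed interval $[0,b]$ with $0<b<R$, although $G$ need not live there. We have not determined the best value of $\gamma$.

Section 2 defines the estimator and proves the two basic theorems. Section 3 derives rates, and Section 4 shows that they are optimal. The more technical proofs are in the Appendix. The letters $c$ and $C$ denote positive constants whose values may change.

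## 2 A moment estimator

Write $d\mu=\phi\,dG$ and $m_j=p_j/\psi(j)=\int x^jd\mu$. Let $\hat p_j$ be the observed relative frequency of $j$, and put $\hat m_j=\hat p_j/\psi(j)$. For a polynomial $Q=\sum q_jx^j$, put $m(Q)=\sum q_jm_j$ and $\hat m(Q)=\sum q_j\hat m_j$. For $l\ge0$ and $e\in\{0,1\}$ define

$$(2)\qquad \Delta_{2l+e}=\det(\hat m_{i+j+e})_{0\le i,j\le l},\qquad N=\min\{r\ge0:\Delta_r\le0\}.$$

Thus $N>r$ if and only if $\hat m$ is positive on every nonzero polynomial of the form $x^iQ^2$ and degree at most $r$. In particular $N\le1+\max_iX_i$.

Write $N=2l+e$. There is a unique positive measure $\hat\mu$ with moments $\hat m_0,\dots,\hat m_{N-1}$ that consists of $l$ atoms $x_1,\dots,x_l$ in $(0,\infty)$ and, if $e=1$, an atom at $0$. This is the Gauss or Radau quadrature rule [Karlin and Studden (1966), Chapter V]. If $N=0$, then $\hat\mu=0$. The *moment estimator* is

$$d\hat G_n=d\hat\mu/\phi\qquad\text{on }[0,R).$$

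Our results refer to this version of Tucker's method, which permits an atom at the origin. We do not normalize $\hat G_n$.

Let $P(x)=\prod_{i\le l}(x-x_i)$ and $W=x^eP^2$. Since $x^eP$ vanishes on the atoms of $\hat\mu$,

$$(3)\qquad \hat m(x^ePQ)=0\quad\text{if }\deg Q<l,\qquad\text{and hence}\qquad \hat m(W)=\Delta_N/\Delta_{N-2}\le0.$$

Here $\Delta_{-1}=\Delta_{-2}=1$.

Call $f\in C^\infty[0,\infty)$ completely monotone if $(-1)^jf^{(j)}\ge0$ for all $j$. Divided differences are denoted by $f[y_1,\dots,y_r]$, and interpolation at repeated nodes is in the sense of Hermite.

**Lemma 1** *Let $f$ be completely monotone. Let $\sum_{j<r}h_jx^j$ interpolate $f$ at nodes $y_1,\dots,y_r\ge0$. Then each $h_j$ lies between $0$ and $f^{(j)}(0)/j!$.*

PROOF. In Newton's form the interpolant is

$$\sum_{i<r}f[y_1,\dots,y_{i+1}]\,(x-y_1)\cdots(x-y_i).$$

The $i$th divided difference has sign $(-1)^i$, and the coefficient of $x^j$ in the $i$th product has sign $(-1)^{i-j}$, zero being allowed in both cases. Hence $(-1)^jh_j$ is nonnegative and cannot decrease when nonnegative nodes are appended. After we append $j+1$ nodes at zero, the coefficient of $x^j$ equals $f^{(j)}(0)/j!$. □

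**Theorem 1** *For every $G$, every sample and every completely monotone $f$, there are $\theta_0,\dots,\theta_N\in[0,1]$ such that*

$$(4)\qquad \int f\,d\hat\mu-\int f\,d\mu=\sum_{j=0}^N\theta_j\,\frac{f^{(j)}(0)}{j!}\,(\hat m_j-m_j).$$

PROOF. Let $y=(y_1,\dots,y_N)$ list the roots of $W$ with multiplicity. Let $H$, of degree less than $N$, interpolate $f$ there. Then

$$f(x)=H(x)+f[y,x]\,W(x),\qquad \int f\,d\hat\mu=\int H\,d\hat\mu=\hat m(H).$$

The function $(-1)^Nf[y,x]$ is nonnegative on $[0,\infty)$. It is also nonincreasing, because its derivative is $(-1)^Nf[y,x,x]$. Since $W\ge0$ on $[0,\infty)$, it follows that

$$\int f\,d\mu=m(H)+\theta f[y,0]\,m(W)\qquad\text{for some }\theta\in[0,1].$$

By (3), $0\le m(W)\le-(\hat m-m)(W)$. Therefore, for some $\theta'\in[0,1]$,

$$\int f\,d\hat\mu-\int f\,d\mu=(\hat m-m)\big(H+\theta'f[y,0]\,W\big).$$

The polynomial on the right is a convex combination of the interpolants of $f$ at $y$ and at $(y,0)$. Lemma 1 now gives (4). □

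REMARK. The right side of (4) has no approximation term and no condition number. An early stop is harmless because it forces $m(W)$ to be as small as the noise. A late stop is harmless by Lemma 1. The proof does not use the origin of the $\hat m_j$, so it applies to any noisy Stieltjes moment problem with $N<\infty$.

Put

$$\sigma=\hat\mu-\mu,\qquad D(z)=\int e^{-zx}d\sigma(x),\qquad \varepsilon_n=\max_j|\hat p_j-p_j|.$$

Both $\mu$ and $\hat\mu$ have mass at most $B$, so $|D|\le2B$ on the right half-plane. Theorem 1 with $f(x)=e^{-zx}$ gives

$$(5)\qquad |D(z)|\le2B\varepsilon_n\quad\text{for }0\le z\le\frac1{2B},\qquad\text{and under (F)}\qquad |D(z)|\le Be^{Bz}\varepsilon_n\quad\text{for }z\ge0.$$

Let $E_n=\{\varepsilon_n\le n^{-1/3}\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(E_n^c)\le2\exp(-n^{1/3}/2)$ for every $G$. For mixing distributions $F$ and $G$, write $L_1(F,G)=\sum_j|p_j(F)-p_j(G)|$.

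The next theorem says that on $[0,b]$ the estimate nearly coincides with a distribution that is statistically close to the truth.

**Theorem 2** *There are $\gamma\in(0,1/3]$ and $n_0$, depending only on $\psi$ and $b$, with the following property. For $n\ge n_0$, every $G$ and every sample in $E_n$, some probability distribution $F$ on $[0,R)$ satisfies*

$$(6)\qquad L_1(F,G)\le n^{-\gamma},\qquad |F-\hat G_n|([0,b])\le n^{-\gamma}.$$

PROOF. Let $M=\lfloor\rho\log n\rfloor$, where $\rho>0$ is to be chosen. Under (P), put $S=4B$. Under (F), fix $b<b_1<b_2<R$, put $S=M/b_1$, and require $\rho\le b_1/(6B)$. In both cases (5) gives $|D|\le2Bn^{-1/6}$ on $(0,S/(8B^2)]$.

We use the two constants theorem [Ransford (1995)] in the following form. Suppose that an analytic function is bounded by $1$ on the right half-plane and by $\eta\le1$ on a fixed segment in it. Then it is bounded by a fixed positive power of $\eta$ on any fixed compact subset. For earlier statistical use of such continuation, see Polyanskiy, Suresh and Wu (2017).

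Applied to $D(Sz)/(2B)$, this gives $|D(z)|\le2Bn^{-\theta}$ for $|z-S|\le S/2$, where $\theta>0$ depends only on $B$. By Cauchy's estimate,

$$\Big|\int x^ie^{-Sx}d\sigma\Big|\le2Bn^{-\theta}\,i!\,(2/S)^i,\qquad i\ge0.$$

Define

$$\chi(x)=\sum_{i\le M}e^{-Sx}(Sx)^i/i!,$$

the probability that a Poisson variable with mean $Sx$ is at most $M$. Using $(i+j)!\le2^{i+j}i!\,j!$, we get

$$\Big|\int x^j\chi\,d\sigma\Big|\le4Bn^{-\theta}4^{M+j}j!\,S^{-j}.$$

For $j\le2M$ we have $\psi(j)j!S^{-j}\le C^{j+1}$ in both cases, with $C$ independent of $\rho$. We may therefore fix $\rho$ so small that

$$(7)\qquad \sum_{j\le2M}\psi(j)\Big|\int x^j\chi\,d\sigma\Big|\le Cn^{-\theta/2}.$$

CASE I. Under (P), put $\chi_0=\chi$. Markov's inequality gives $\chi(x)\le2^Me^{-2Bx}$. Also $\sum_{j>2M}\psi(j)x^j\le B4^{-M}e^{2Bx}$. Hence the terms omitted from (7) add up to at most $2B^22^{-M}$.

CASE II. Under (F), put $\chi_0=\chi1_{[0,b_2]}$. Chernoff's bound gives $c_1\in(0,1]$ such that $\chi(x)\le e^{-c_1Mx}$ for $x\ge b_2$. Let $J=\lfloor c_1M/(2B)\rfloor$. For $x>b_2$,

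$$\chi(x)\sum_{j\le J}\psi(j)x^j\le Be^{(BJ-c_1M)x}\le Be^{-c_1Mb_2/2}.$$

So replacing $\chi$ by $\chi_0$ in the terms $j\le J$ of (7) costs $O(e^{-cM})$. After this replacement, the terms $j>J$ total at most $2B\sum_{j>J}\psi(j)b_2^j=O(e^{-cM})$.

In both cases we have shown that

$$(8)\qquad \sum_{j\ge0}\psi(j)\Big|\int x^j\chi_0\,d\sigma\Big|\le Cn^{-c}.$$

Consider the finite positive measure $dF_0=(1-\chi_0)\,dG+\chi_0\,d\hat G_n$. The left side of (8) equals $\sum_j|p_j(F_0)-p_j(G)|$. Thus the mass of $F_0$ is $1+O(n^{-c})$.

By Chernoff's bound again, $1-\chi_0=O(e^{-cM})$ on $[0,b]$. Hence $|F_0-\hat G_n|([0,b])=O(n^{-c})$. Normalizing $F_0$ and taking $\gamma$ small proves (6). □

## 3 Rates of convergence

We measure the error in the distribution function by the Wasserstein distance on $[0,b]$,

$$d_b(F,G)=\int_0^b|F(x)-G(x)|\,dx=\sup_\ell\int\ell\,d(F-G).$$

The supremum is over functions $\ell$ that have Lipschitz constant at most $1$ and vanish on $[b,\infty)$. We consider four classes $\mathcal C$ of mixing distributions, each with its own sequence $\tau_n$.

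| Case | Family | Class $\mathcal C$ | $\tau_n$ |
|---|---|---|---|
| (i) | (F) | all $G$ on $[0,R)$ | $\log n$ |
| (ii) | (P) | all $G$ on $[0,\infty)$ | $(\log n)^{1/2}$ |
| (iii) | (P) | $\int e^{(x/A)^\beta}dG\le2$, where $1<\beta<\infty$ | $(\log n/\log\log n)^{1-1/(2\beta)}$ |
| (iv) | (P) | $G([0,A])=1$ | $\log n/\log\log n$ |

For the density, fix $0<a-\delta<a+\delta<b$ and $s,L>0$. Let $\mathcal G(s,L)$ consist of those $G$ that have a density $g$ on $[a-\delta,a+\delta]$ satisfying

$$|g(x)-Q(x)|\le L|x-a|^s$$

there, for some polynomial $Q$ of degree less than $s$. The case $s=1$ is the local condition of Loh (1992).

We smooth $\hat\mu$ on the square root scale. For a measure $\lambda$ on $[0,\infty)$, let $\lambda^\circ$ be the symmetric measure on the line whose image under $y\mapsto y^2$ is $\lambda$. Its Fourier transform is $\int\cos(t\sqrt x)\,d\lambda(x)$. Let $K$ be an even kernel whose Fourier transform is smooth, equals $1$ near zero and vanishes outside $[-1,1]$. Write $K_T(y)=TK(Ty)$.

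With $\gamma$ from Theorem 2, define

$$(9)\qquad \Lambda_n(t)=\inf_{M\ge1}\Big\{3n^{-\gamma}\sum_{j=0}^M\frac{t^{2j}}{(2j)!\,\psi(j)}+\frac{2\hat m_Mt^{2M}}{(2M)!}\Big\}.$$

Let $T$ be the largest integer $t\in[1,\log n]$ with $\Lambda_n(t)\le e^{-\sqrt t}$, or $1$ if there is none. The density estimator is

$$\hat g_n(a)=\frac{(K_T*\hat\mu^\circ)(\sqrt a)}{\sqrt a\,\phi(a)}.$$

It does not depend on $s$, $L$, $A$ or $\beta$.

**Lemma 2** *In each of the four cases there is $c>0$ such that, for large $n$, all $G\in\mathcal C$ and all samples in $E_n$, we have $T\ge c\tau_n$. Moreover the distribution $F$ of Theorem 2 satisfies*

$$\sup_{|t|\le T}\Big|\int\cos(t\sqrt x)\,\phi(x)\,d(F-G)(x)\Big|\le e^{-\sqrt T}.$$

Lemma 2 is proved in the Appendix.

**Theorem 3** *In each of the cases (i)–(iv), and for all $s,L>0$,*

$$\sup_{G\in\mathcal C}E\,d_b(\hat G_n,G)^2=O(\tau_n^{-2}),\qquad \sup_{G\in\mathcal C\cap\mathcal G(s,L)}E[\hat g_n(a)-g(a)]^2=O(\tau_n^{-2s}).$$

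PROOF. Since $\int_{a-\delta}^{a+\delta}|Q|\le1+2L\delta^{s+1}$, the coefficients of $Q$ are uniformly bounded. So is $g(a)=Q(a)$. Both errors are therefore always $O(\log n)$, and $E_n^c$ may be ignored.

On $E_n$, put $d\mu_F=\phi\,dF$. Fourier inversion and Lemma 2 give

$$(10)\qquad \sup_y|K_T*(\mu_F^\circ-\mu^\circ)(y)|\le CTe^{-\sqrt T}.$$

For $\ell$ as in the definition of $d_b$, put $u(y)=\ell(y^2)/\phi(y^2)$ for $y^2\le b$, and $u(y)=0$ otherwise. These functions are uniformly Lipschitz and uniformly bounded in $L^1$. In particular $\sup|u-K_T*u|\le C/T$. By (10),

$$\int\ell\,d(F-G)=\int u\,d(\mu_F^\circ-\mu^\circ)\le C/T+CTe^{-\sqrt T}.$$

Since $d_b(\hat G_n,F)\le bn^{-\gamma}$ by (6), the first assertion follows.

For the second, (6) and the rapid decay of $K$ give

$$|K_T*(\hat\mu^\circ-\mu_F^\circ)(\sqrt a)|\le CTn^{-\gamma}+CT^{-s}.$$

Near $\sqrt a$ the measure $\mu^\circ$ has density $y\phi(y^2)g(y^2)$. This differs by $O(|y-\sqrt a|^s)$ from a polynomial of bounded degree with bounded coefficients. The kernel $K$ reproduces polynomials and decays rapidly, so

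$$|(K_T*\mu^\circ)(\sqrt a)-\sqrt a\,\phi(a)g(a)|\le CT^{-s}.$$

Combine these bounds with (10) and $c\tau_n\le T\le\log n$. □

REMARK. For a Poisson mixture and $s=1$, the mean squared error is $O(1/\log n)$ with no assumption on the tail. The same estimator has risk $O((\log\log n/\log n)^{3/2})$ under a normal tail and $O((\log\log n/\log n)^2)$ under bounded support.

We turn to finite mixtures. For a signed measure $\lambda$ on $[0,1]$, let $\|\lambda\|_*$ be the supremum of $\int\ell\,d\lambda$ over functions with $|\ell|\le1$ and Lipschitz constant at most $1$. The next lemma is a form of the moment comparison inequalities of Wu and Yang (2020). The Appendix contains a short proof.

**Lemma 3** *Let $z_1,\dots,z_q\in[0,1]$, with repetitions allowed. Suppose that no interval of length $d>0$ contains more than $r$ of them, where $r\ge2$. Let $\lambda$ have total variation at most $2B$ and satisfy $|\int u^jd\lambda|\le\eta\le1$ for $j<q$. Put $I=\int\prod_i|u-z_i|\,d|\lambda|$. Then*

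$$\|\lambda\|_*\le C\eta^{1/(r-1)}\quad\text{if }I=0,\qquad\qquad \|\lambda\|_*\le C\eta^{1/r}\quad\text{if }I\le\eta,$$

*where $C$ depends only on $q$, $r$, $d$ and $B$.*

**Theorem 4** *Let $G_n$ have at most $k$ atoms, all in a fixed compact subinterval of $(0,R)$. Suppose that $G_n$ converges weakly to a distribution $G_0$ with $k_0$ atoms. If the $n$th sample is drawn under $G_n$, then*

$$d_b(\hat G_n,G_n)=O_P\big(n^{-1/(4(k-k_0)+2)}\big).$$

PROOF. It suffices to prove the assertion along a further subsequence of any given subsequence. Put $\eta=n^{-1/2}$ and $d\mu_n=\phi\,dG_n$.

The vector $\sqrt n(\hat p_j-p_j(G_n))_j$ is tight in $\ell^2$. It converges in law to

$$\Big(\sqrt{p_j}\,\xi_j-p_j\sum_i\sqrt{p_i}\,\xi_i\Big)_j,$$

where now $p_j=p_j(G_0)>0$ and the $\xi_j$ are independent standard normal variables. By Skorokhod's representation we may assume almost sure convergence.

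Then $\varepsilon_n=O(\eta)$, and $Z_n=\sqrt n(\hat m-m)$ converges on each polynomial to a Gaussian functional $Z$. If $Q=\sum q_jx^j$ vanishes on the support of $G_0$, then

$$(11)\qquad Z(Q)=\sum_jq_j\sqrt{p_j}\,\xi_j/\psi(j).$$

Change variables to $u=\exp\{-x/(4kB)\}\in(0,1]$. By (5),

$$(12)\qquad \int u^jd\sigma=O(\eta),\qquad 0\le j\le2k.$$

Also $d_b(\hat G_n,G_n)\le C\|\sigma\|_*$, the norm being taken in the variable $u$. For a monic polynomial $V(x)$ with nonnegative roots, let $\tilde V(u)$ be the monic polynomial with the corresponding roots in $u$. Then $|\tilde V(u)|\le|V(x)|$.

Let $h_n$ be the minimum of $\int V^2d\mu_n$ over monic $V$ of degree $k-1$. Along a subsequence, one of two cases occurs.

CASE I. Suppose that $h_n=O(\eta)$. Choose minimizers $V_n$ with roots in the given compact interval. By (12), $\int\tilde V_n^2\,d|\sigma|=O(\eta)$.

Each atom of $G_0$ is a limit of roots of $V_n$. Hence $k>k_0$, and a sufficiently short interval contains at most $k-k_0$ roots. Apply Lemma 3 to the roots of $\tilde V_n^2$. It gives $\|\sigma\|_*=O(\eta^{1/(2(k-k_0))})$, which is more than is required.

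CASE II. Suppose that $h_n/\eta\to\infty$. Then $\mu_n$ has exactly $k$ atoms. Let $V_n$ now be the monic polynomial of degree $k$ that vanishes on them. We may assume that $V_n\to V$, and $V$ vanishes on the support of $G_0$. We shall show that any surplus atoms of $\hat\mu$ stay away from the roots of $V$.

By (11), the variables $Z(x^jV^2)$ with $j$ a multiple of $2k+1$ are independent, centered and nondegenerate. Almost surely one of them is negative. Since $\hat m(x^jV_n^2)=\eta Z_n(x^jV_n^2)$, the order $N$ is almost surely bounded in $n$.

Also by (11), almost surely

$$(13)\qquad \det\big(Z(x^{e+i+j}(x-v)V^2)\big)_{0\le i,j<r}\ne0$$

for all $r\ge1$, $e\in\{0,1\}$ and roots $v$ of $V$. Indeed, each determinant is a nonzero polynomial in a nondegenerate Gaussian vector.

Fix an outcome with these properties. Again we may pass to subsequences, so assume that $N=2l+e$ is constant. We claim that, for large $n$, some fixed neighborhood of the roots of $V$ contains at most $k$ atoms of $\hat\mu$. This is clear if $l\le k$, so let $l>k$.

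Rescale the polynomial $P$ in (3) to have coefficient norm one, and call it $P_n$. Write $P_n=V_nU_n+Y_n$ with $\deg Y_n<k$. Taking $Q=Y_n$ in (3) gives

$$\int x^eY_n^2\,d\mu_n=-\eta Z_n(x^eP_nY_n)=O(\eta).$$

The monic orthogonal polynomials $\pi_0,\dots,\pi_{k-1}$ of $\mu_n$ have bounded coefficients. Each has squared norm at least $ch_n$, because $x^{k-1-i}\pi_i$ competes in the definition of $h_n$. Expanding $Y_n$ in this basis shows that the left side is at least $ch_n$ times the squared coefficient norm of $Y_n$. Hence $Y_n\to0$, and along a subsequence $P_n\to VU$, where $U\ne0$ and $\deg U\le l-k$.

Next take $Q=x^jV_n$ in (3). This gives $Z_n(x^{e+j}P_nV_n)=0$, and in the limit

$$Z(x^{e+j}V^2U)=0,\qquad 0\le j<l-k.$$

If $U$ vanished at a root $v$ of $V$, the coefficients of $U/(x-v)$ would be a null vector of the matrix in (13) with $r=l-k$. So $U$ and $V$ have no common root. The claim follows from Hurwitz's theorem.

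Outside the neighborhood we have $\tilde V_n^2\ge c$, while $\int\tilde V_n^2d\hat\mu=O(\eta)$ by (12). Thus $\hat\mu$ is within $O(\eta)$ in total variation of a measure $\hat\mu_1$ with at most $k$ atoms, and (12) holds for $\hat\mu_1-\mu_n$.

A measure on $[0,1]$ with $k_0$ atoms is determined by its moments up to order $2k_0$. So each atom of $G_0$ is approached both by an atom of $\hat\mu_1$ and by an atom of $\mu_n$. In the combined list of their atoms, a short interval therefore contains at most $r=2(k-k_0)+2$ entries. Lemma 3 with $I=0$ gives $\|\sigma\|_*=O(\eta^{1/(2(k-k_0)+1)})$. □

REMARK. Taking $G_n=G_0$ and $k=k_0$ gives the rate $n^{-1/2}$. By compactness, the rate $n^{-1/(4k-2)}$ holds in probability uniformly over mixtures with at most $k$ atoms in the given interval. The exponents in Theorem 4 are the local minimax exponents found by Heinrich and Kahn (2018) for known $k$.

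We end this section by locating the stopping order for a continuous mixture. Recall that $\hat\mu$ has $\lceil N/2\rceil$ atoms.

**Theorem 5** *Let $G$ be concentrated on a bounded interval $(\alpha_1,\alpha)$, with a density bounded away from zero on each compact subinterval. Under (P), $N\log\log n/\log n\to1$ in probability. Under (F), if $\psi(j)^{1/j}\to1/R$, then*

$$\frac N{\log n}\to\frac1{2\kappa}\quad\text{in probability},\qquad \kappa=\operatorname{arccosh}\frac{2\sqrt{\alpha R}+\alpha+\alpha_1}{\alpha-\alpha_1}.$$

The proof is in the Appendix.

## 4 Lower Bounds

As in Loh (1992), we use the two point method of Donoho and Liu (1991). If $L_1(F,G)\le1/m$, the laws of $m$ observations are at total variation distance at most $1/2$. So for any pseudometric $d$ and any estimator $\tilde G_m$ based on $m$ observations,

$$(14)\qquad \max_{H\in\{F,G\}}E_H\,d(\tilde G_m,H)^2\ge d(F,G)^2/16.$$

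We first compare $\hat G_n$ with all other estimators at an individual $G$. Let

$$d(F,G)=\sup_{\ell\in\mathcal L}\Big|\int\ell\,d(F-G)\Big|,$$

where $\mathcal L$ is a countable, uniformly bounded family of Borel functions that vanish outside $[0,b]$ and are not all zero. Examples are $d_b$, the Kolmogorov distance on $[0,b]$, and the error in $G(a)$. The local minimax risk, in the sense of Cai and Low (2015), is

$$r_m(G)=\sup_F\ \inf_{\tilde G_m}\ \max_{H\in\{F,G\}}E_H\,d(\tilde G_m,H)^2.$$

The competing estimator in this definition knows that the truth is either $F$ or $G$.

**Theorem 6** *Let $\gamma$ and $n_0$ be as in Theorem 2. There is a constant $C$, depending only on $\psi$, $b$ and $\mathcal L$, such that for all $n\ge n_0$ and every probability distribution $G$ on $[0,R)$,*

$$E_G\,d(\hat G_n,G)^2\le C\,r_{\lfloor n^\gamma\rfloor}(G).$$

PROOF. Put $m=\lfloor n^\gamma\rfloor$. On $E_n$, (6) and (14) give

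$$d(\hat G_n,G)\le C/m+4r_m(G)^{1/2}.$$

Off $E_n$ the loss is bounded, and $P(E_n^c)\le C/m^2$. It remains to show that $r_m(G)\ge c/m^2$.

The set of probability distributions has positive diameter under $d$. So every $G$ has some $H$ with $d(H,G)\ge c$, where $c$ does not depend on $G$. Apply (14) to $F=G+(H-G)/(2m)$. □

For the classes of Section 3 the comparison holds with the same sample size on both sides.

**Theorem 7** *Consider any of the cases (i)–(iv), assuming $a+\delta<A$ in case (iv). With infima over all estimators,*

$$\liminf_{n\to\infty}\ \tau_n^2\inf_{\tilde G_n}\sup_{G\in\mathcal C}E\,d_b(\tilde G_n,G)^2>0,$$

$$\liminf_{n\to\infty}\ \tau_n^{2s}\inf_{\tilde g_n}\sup_{G\in\mathcal C\cap\mathcal G(s,L)}E[\tilde g_n-g(a)]^2>0.$$

The orders in cases (i) and (iv) are familiar from Zhang (1995), Hengartner (1997) and Miao et al. (2024). One moment matching construction covers all four cases.

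PROOF. Let $C_0$ be large. Put $M=\lceil C_0\log n\rceil$ in cases (i) and (ii), and $M=\lceil C_0\log n/\log\log n\rceil$ in cases (iii) and (iv). We choose an endpoint $A_*$ and a polynomial $q$ of degree at most $M$.

In case (i), fix $A_*\in(b,R)$. In case (iv), put $A_*=A$. In both, take $q=1$.

In case (ii), set $A=\beta=1$. In cases (ii) and (iii), put

$$\lambda=B+A^{-\beta}+1,\qquad A_*=(M/(8\lambda))^{1/\beta},\qquad f(y)=\exp\{-\lambda(2+2y)^\beta\}.$$

Let $q(x)=Ef(A_*Y/M)$, where $Y$ is binomial with parameters $M$ and $x/A_*$. On $[0,A_*]$ this Bernstein polynomial satisfies $|q^{(r)}|\le\sup|f^{(r)}|$. By the inequalities of Markov and Chernoff,

$$\tfrac12f(2x)\le q(x)\le f(x/2)+e^{-Mx/(8A_*)}\le2e^{-\lambda x^\beta}.$$

In all cases define, for $0<x<A_*$,

$$v(x)=\frac{q(x)}{\sqrt{x(1-x/A_*)}},\qquad \vartheta(x)=2\arcsin\sqrt{x/A_*}.$$

Put $t=M/\sqrt{A_*}$, which is of exact order $\tau_n$. Choose $J\in\{2M,4M\}$ with $|\cos J\vartheta(a)|\ge1/2$. For a small fixed $w>0$, let $G_\pm$ have density

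$$g_\pm(x)=w\,\frac{v(x)}{\phi(x)}\,\{1\pm t^{-s}\cos J\vartheta(x)\}$$

on $(0,A_*)$, and put the remaining mass at zero. Under (P) we have $1/\phi(x)\le Be^{Bx}$. The bound on $q$ therefore shows that, for small $w$, both $G_\pm$ are probability distributions in $\mathcal C$.

On $[a-\delta,a+\delta]$ the function $v/\phi$ is bounded below and has bounded derivatives. The $r$th derivative of $\cos J\vartheta$ there is $O(t^r)$. With $r=\lceil s\rceil-1$, the Taylor remainder of order $r$ for the oscillating part of $g_\pm$ is thus at most

$$Cw\,t^{-s}\min\{(t|x-a|)^r,(t|x-a|)^{r+1}\}\le Cw|x-a|^s.$$

So $G_\pm\in\mathcal G(s,L)$ for small $w$, and $|g_+(a)-g_-(a)|\ge ct^{-s}$.

We have $v\,dx=\sqrt{A_*}\,q\,d\vartheta$. For $j<M$ the function $x^jq(x)$ is a cosine polynomial in $\vartheta$ of degree less than $J$. Hence $p_j(G_+)=p_j(G_-)$ for $1\le j<M$. Both mixtures have total mass one, so

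$$L_1(G_+,G_-)\le C\sum_{j\ge M}\psi(j)A_*^j.$$

The right side is $O(e^{-cM})$ under (F) and $O((eBA_*/M)^M)$ under (P). For large $C_0$ and $n$ it is at most $1/n$. The second assertion now follows from (14).

For the first assertion, use the same construction with $s=0$. Let $\zeta\ge0$ be a nonzero smooth function supported in $[a-\delta,a+\delta]$. The test function $\ell=ct^{-1}\zeta\cos J\vartheta$ gives

$$d_b(G_+,G_-)\ge ct^{-1}\int\zeta\cos^2(J\vartheta)\,dx\ge c/t.$$

Apply (14) once more. □

## 5 Appendix

PROOF OF LEMMA 2. For all $x\ge0$,

$$\Big|\cos(t\sqrt x)-\sum_{j<M}\frac{(-t^2x)^j}{(2j)!}\Big|\le\frac{(t^2x)^M}{(2M)!}.$$

On $E_n$, both $\hat m_j$ and the $j$th moment of $\phi\,dF$ are within $n^{-\gamma}/\psi(j)$ of $m_j$. Hence the supremum in the lemma is at most $\Lambda_n(T)$. It remains to find an integer $t\in[c\tau_n,\log n]$ with $\Lambda_n(t)\le e^{-\sqrt t}$.

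We have $m_M\le2BA_M^M$, where $A_M$ equals $R$, $BM$, $AM^{1/\beta}$ and $A$ in cases (i) to (iv) respectively. In case (ii) this follows from $p_M\le1$.

Take $M=\lfloor c_0\log n\rfloor$ in cases (i) and (ii), and $M=\lfloor c_0\log n/\log\log n\rfloor$ otherwise. Put $t=\lfloor M/(e\sqrt{A_M})\rfloor$, which is of exact order $\tau_n$. Since $(2M)!\ge(2M/e)^{2M}$, (9) gives

$$\Lambda_n(t)\le5n^{-\gamma}\sum_{j\le M}\frac{t^{2j}}{(2j)!\,\psi(j)}+4B\,4^{-M}.$$

Under (F) the sum is at most $Be^{t\sqrt B}$. Under (P) it is at most $B\sum_{j\le M}(Bt^2)^j/j!$. This is bounded by $Be^M$ in case (ii) and by $B(CM)^M$ in cases (iii) and (iv).

For small $c_0$ and large $n$, the sum is therefore at most $Bn^{\gamma/2}$, and $t\le\log n$. Since also $t=O(M)$, we get $\Lambda_n(t)\le e^{-\sqrt t}$. □

PROOF OF LEMMA 3. Let $\ell$ be a test function for $\|\cdot\|_*$, and let $0<h\le1$. Mollification gives $\ell_h$ with

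$$|\ell-\ell_h|\le h,\qquad |\ell_h|\le1,\qquad |\ell_h^{(j)}|\le C_jh^{1-j}\quad(j\ge1).$$

Every divided difference of $\ell_h$ on a sublist of the $z_i$ is $O(h^{2-r})$. Indeed, a sublist of diameter at most $d$ has at most $r$ entries, and the derivative bounds apply. For any other sublist, use the recursion that removes its two extreme points in turn; its denominator exceeds $d$. With one additional arbitrary node, the same argument gives $O(h^{1-r})$.

Newton's interpolation formula with remainder now yields

$$\Big|\int\ell\,d\lambda\Big|\le C\{h+\eta h^{2-r}+Ih^{1-r}\}.$$

Take $h=\eta^{1/(r-1)}$ in the first case and $h=\eta^{1/r}$ in the second. □

PROOF OF THEOREM 5. We use two classical inequalities for a polynomial $Q$ of degree at most $r$ and an interval $I=[a_1,a_2]$. They are due to Nikolskii and to Bernstein and Walsh respectively:

$$\max_I|Q|\le C_I(r+1)^2\int_I|Q|,\qquad |Q(z)|\le\max_I|Q|\cdot\exp\Big\{r\operatorname{arccosh}\frac{|z-a_1|+|z-a_2|}{a_2-a_1}\Big\}.$$

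We also use $E(\hat m_j-m_j)^2\le B\alpha^j/(n\psi(j))$. Fix a small $\rho>0$.

Under (P), take $r=\lfloor(1-\rho)\log n/\log\log n\rfloor$. With probability tending to one, $\max_{j\le r}|\hat m_j-m_j|\le n^{-\rho/2+o(1)}$. If $Q\ge0$ on $[0,\infty)$ and $\deg Q\le r$, the two inequalities bound the coefficients of $Q$ by $C^rm(Q)=n^{o(1)}m(Q)$. So $\hat m(Q)>0$ for all such $Q\ne0$, and $N>r$.

Conversely, $N\le1+\max_iX_i$ and $P(\max_iX_i\ge r)\le nC^r/r!$. This tends to zero for $r=\lceil(1+\rho)\log n/\log\log n\rceil$, which proves the first assertion.

Under (F), put $t=\sqrt{\alpha R}$, so that $\alpha\le t\le R$. Chebyshev's inequality and Cauchy's estimate show that, with probability tending to one,

$$(15)\qquad |(\hat m-m)(Q)|\le n^{-1/2+o(1)}\max_{|z|=t}|Q(z)|\qquad\text{whenever }\deg Q\le C\log n.$$

Let $\kappa'>\kappa$. Applying the two inequalities on a large compact subinterval of $(\alpha_1,\alpha)$ gives $\max_{|z|=t}|Q|\le Ce^{r\kappa'}m(Q)$ for nonnegative $Q$ of degree at most $r$. Hence $N>(1-\rho)\log n/(2\kappa)$ with probability tending to one.

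For the upper bound, take an even $r\sim(1+\rho)\log n/(2\kappa)$. Let $Q=\sum q_jx^j$ be the square of the Chebyshev polynomial of degree $r/2$ for $[\alpha_1,\alpha]$. Then $0\le Q\le1$ on that interval, and

$$\sum_j|q_j|t^j=Q(-t)=n^{(1+\rho)/2+o(1)}.$$

For $|z|=t$ and $y\ge0$ we have $|z-y|^2=(t+y)^2-ty|1+z/t|^2$. At least half the roots of $Q$ are at least $\alpha/2$, so

$$|Q(z)|\le Q(-t)\exp\{-cr|1+z/t|^2\},\qquad |z|=t.$$

Let $l=\lfloor\rho'r\rfloor$. If $N>r+l$, then $\hat m(x^iQ)>0$ for $0\le i\le l$. For sufficiently small $\rho'>0$, (15) then implies

$$(16)\qquad 0<\hat m(Q)\le\hat m\big((1+x/t)^lQ\big)\le B2^l+n^{\rho/2+o(1)}(C\rho')^{l/2}\le n^{\rho/2-c}.$$

We show that $\hat m(Q)$ is unlikely to lie in so short an interval. Choose $j\le r$ with $|q_j|t^j=n^{(1+\rho)/2+o(1)}$. The coefficient $q_0=Q(0)$ is smaller than this by a power of $n$, so $j\ne0$. We have $p_j\ge(\alpha/t)^{2j}n^{-o(1)}$ and $\kappa>\log(t/\alpha)$. Hence $np_j\to\infty$ if $\rho$ is small.

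Condition on which observations belong to $\{0,j\}$ and on the values of all the others. The number of observations equal to $j$ is then binomial. With probability tending to one, its standard deviation is at least $c\sqrt{np_j}$. A unit change in this number changes $\hat m(Q)$ by

$$n^{-1}\,|q_j/\psi(j)-q_0/\psi(0)|\ge|q_j|R^jn^{-1-o(1)}.$$

The product of this step and $\sqrt{np_j}$ is at least $n^{\rho/2-o(1)}$. Binomial point probabilities are bounded by a constant divided by the standard deviation. So the probability that $0<\hat m(Q)\le n^{\rho/2-c}$ is at most

$$C(np_j)^{-1/2}+n^{-c+o(1)}+o(1)\to0.$$

By (16), $P(N>r+l)\to0$. Since $\rho$ and $\rho'$ can be arbitrarily small, the theorem follows. □
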